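# Reconstruction of degenerate depth three circuits by descent on partial derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu_k(f)$ be the dimension of the space of $k$-th order partial derivatives of a homogeneous polynomial $f$ of degree $d$ in $n$ variables. This measure is the classical source of lower bounds for homogeneous depth three circuits. We ask whether it can also serve as a potential function. Given an *arbitrary* $f$, can one find the products of linear forms $T$ for which $\mu_k(f-T)$ is noticeably smaller than $\mu_k(f)$?

We show that one can. Call $T$ *visible* in $f$ if subtracting it lowers the measure by at least a $100k^2\sqrt d/m$ fraction of $\mu_k(T)$, where $m$ is the dimension spanned by the factors of $T$. We give a randomized black-box algorithm over $\mathbb Q$ that lists all visible products in $\mathrm{poly}(n,d,\mu_k(f))$ time. Moreover, repeatedly subtracting visible products always removes the same products, whatever choices are made.

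Earlier polynomial-time proper learning algorithms for homogeneous depth three circuits of large top fan-in need the derivative spaces of the terms to form a direct sum. For terms of large enough rank, we need only that the measure of every subcircuit is at least $\frac12+\epsilon$ times the sum of the measures of its terms. The constant $\frac12$ is optimal. The algorithm also reconstructs circuits in which 1% of the factors of each term are random and the rest are chosen by an adversary, although such circuits can fail to give a direct sum at every order.

## 1 Introduction

A homogeneous depth three circuit computes a polynomial
$$f=T_1+\dots+T_s,$$
where each *term* $T_i$ is a product of $d$ linear forms in $n$ variables. The reconstruction problem asks for such a circuit, given black-box access to $f$. Nisan and Wigderson [NW97] proved lower bounds for this model from the inequality
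$$\mu_k(f)\le \mu_k(T_1)+\dots+\mu_k(T_s), \tag{1}$$
where $\mu_k$ is the dimension spanned by the $k$-th order partial derivatives. Kayal and Saha [KS18] turned this lower bound into a reconstruction algorithm for *non-degenerate* circuits. Their condition implies equality in (1), and it holds for random circuits when $n\ge(3d)^2$ and $s\le (n/3d)^{d/3}$.

**Degenerate circuits.** Equality in (1) is fragile. It fails as soon as two terms, each with independent factors, share $k$ linear forms. It can also be destroyed by adding a few gates. Yet in these situations (1) may remain nearly tight, and subtracting a term may still lower the measure by nearly the measure of that term. This suggests a question that makes no promise about $f$.

> *Which products of linear forms lower the measure of a given polynomial when subtracted from it, and can they be found efficiently?*

**Previous work.** Garg, Kayal and Saha [GKS20] developed the method of [KS18] into a general scheme for decomposing vector spaces. Bhargava, Garg, Kayal and Saha [BGKS22] applied it to terms that are arbitrary functions of a few linear forms. Taveira Blomenhofer and Lovitz [BL25] gave fast algorithms for generic circuits of odd degree. All of these start from an exact direct sum. The algorithms of [CGKMS24] tolerate noise of small *norm*, but the underlying circuit must still be non-degenerate.

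Worst-case proper learning algorithms for depth three circuits [KS09, Sin16, PSV24, SS25] are efficient only when $s$ is very small. Worst-case algorithms with unbounded top fan-in are known for sums of high powers [ST26], which is a different model. The algorithms of [BBB+00, KS03] also use partial derivatives, but they output branching programs.

**Our contribution.** We answer the question for all polynomials, and for all products whose effect on the measure exceeds a small threshold. To our knowledge the question has not been studied before. The answer resembles the Goldreich–Levin theorem [GL89], with a drop in rank in place of correlation. It yields reconstruction algorithms for circuits that are far from non-degenerate.

### 1.1 The results

**Notations.** We work over $\mathbb Q$. Running times count field operations, black-box calls and univariate factorizations. A *form* is a homogeneous polynomial, and a *product* is a nonzero product of linear forms. The *span* of a product is the linear span of its factors, and its *rank* is the dimension of its span. Factors may be dependent or repeated. Throughout, $f$ is an $n$-variate form of degree $d$, and $1\le k<d/2$.

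**Visibility.** A product $T$ of degree $d$ and rank $m$ is *$k$-visible* in $f$ if
$$\mu_k(f)-\mu_k(f-T)\ \ge\ \frac{100k^2\sqrt d}{m}\cdot\mu_k(T). \tag{2}$$
If the factors of $T$ are independent, the fraction on the right is $100k^2/\sqrt d$. A *$k$-descent* from $f$ is a sequence $T_1,\dots,T_r$ in which each $T_i$ is $k$-visible in $f-T_1-\dots-T_{i-1}$. It is *complete* if no product is $k$-visible in $f-T_1-\dots-T_r$.

**Theorem 1** (Visible products). *Let $f$ be any form.*

*(a) At most $\mu_k(f)$ products are $k$-visible in $f$. A randomized algorithm with black-box access to $f$ lists them, in factored form, in $\mathrm{poly}(n,d,\mu_k(f))$ time.*

*(b) All complete $k$-descents from $f$ consist of the same products, up to order.*

The exponent in the running time is an absolute constant. Our next result says that most terms of a circuit are visible when (1) is nearly tight.

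**Theorem 2** (Degenerate circuits). *Let $0<\epsilon\le\frac12$, and let $T_1,\dots,T_s$ be products of degree $d$, each of rank at least $1000k^2\sqrt d/\epsilon^2$.*

*(a) Let $g$ be any form of degree $d$, and put*
$$\Delta=\sum_i\mu_k(T_i)-\mu_k\Big(\sum_i T_i\Big)+\mu_k(g).$$
*The sum of $\mu_k(T_i)$, over the terms that are not $2k$-visible in $T_1+\dots+T_s+g$, is at most $2\Delta/(1-\epsilon)$.*

*(b) Suppose that for every $I\subseteq[s]$,*
$$\mu_k\Big(\sum_{i\in I}T_i\Big)\ \ge\ \Big(\frac12+\epsilon\Big)\sum_{i\in I}\mu_k(T_i). \tag{3}$$
*Then a randomized algorithm, given $k$ and black-box access to $f=\sum_iT_i$, outputs $T_1,\dots,T_s$ in $\mathrm{poly}(n,d,\mu_k(f))$ time.*

In (b) we have $\mu_k(f)\le s\binom dk$, so the time is $\mathrm{poly}(n,d,s)$ for the parameters of [KS18]. Part (a) covers corrupted inputs. Suppose an adversary adds $t$ arbitrary product gates to a circuit that is non-degenerate and meets the rank bound. Then all but $2t/(1-\epsilon)$ of the original terms still appear in the list of Theorem 1 at order $2k$.

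**Theorem 3** (Semi-random circuits). *There is an absolute constant $C$ for which the following holds. Let $0<\alpha\le1$, $s\ge2$, $n\ge(3d)^2$ and $d\ge C\alpha^{-6}(1+\log_n s)^4$. Put $r=\lceil\alpha d\rceil$ and fix arbitrary products $G_1,\dots,G_s$ of degree $d-r$. Obtain $T_i$ by multiplying $G_i$ by $r$ linear forms whose coefficients are drawn independently and uniformly from a finite set $\Sigma\subset\mathbb Q$. With probability at least $1-ns^2/|\Sigma|$ over these choices, the terms can be reconstructed from black-box access to $\sum_i T_i$ in randomized $(ns)^{O(1/\alpha)}$ time.*

If $\alpha\le\frac13$ and $G_1=G_2$, then (1) is strict at every order for such a circuit.

**Exact additivity.** The proof of Theorem 1 uses a fact about equality in (1) that holds for arbitrary summands. A *$k$-splitting* of $f$ is an expression $f=f_1+\dots+f_q$ by nonzero forms of degree $d$ with $\mu_k(f)=\sum_i\mu_k(f_i)$.

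**Theorem 4** (Finest splitting). *Every nonzero $f$ has a unique $k$-splitting from which all others arise by grouping summands. Black boxes for its summands can be computed in randomized $\mathrm{poly}(n,d,\mu_k(f))$ time. A $k$-splitting into products of rank at least $k+2$ is always this finest one.*

The non-degeneracy condition of [KS18] gives $\mu_k(f)=s\binom dk$, which forces every term to have rank at least $d-k+1\ge k+2$. So this equality alone suffices for reconstruction. The further requirement in [KS18], of independence modulo $2k+1$ factors of each term, can be dropped.

For $k=1$, uniqueness of the finest splitting is classical [Har75], [Kle05, Theorem 3.7]. Kleppe also studies generalizations of the algebra behind it. Our proof uses an adjoint algebra, as in [GKS20], and shows that it is always commutative when $2k<d$.

### 1.2 How far can the conditions be relaxed?

For every scalar $\lambda$,
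$$f_0:=x_1\cdots x_{d-2}(y_1y_2+y_3y_4)=x_1\cdots x_{d-2}\,y_1(y_2+\lambda y_3)+x_1\cdots x_{d-2}\,y_3(y_4-\lambda y_1).$$
Each term has measure $\binom dk$, while
$$\mu_k(f_0)=\tbinom{d-2}{k}+4\tbinom{d-2}{k-1}+\tbinom{d-2}{k-2}=\tbinom dk+2\tbinom{d-2}{k-1}.$$

1. *The constant $\frac12$ is optimal.* These circuits satisfy (3) with $\epsilon=0$, yet $f_0$ determines neither of their terms. Sums of copies of $f_0$ on disjoint variables give such examples for every even $s$. They also show that the factor $2$ in Theorem 2(a) is optimal.
2. *Some threshold is needed in (2).* Infinitely many products $T$ lower $\mu_k(f_0)$ by at least $\frac kd\,\mu_k(T)$.

We leave open the gap between $k/d$ and $k^2/\sqrt d$. Note also that (2) can hold only if $d\ge10^4k^4$, so Theorems 1–3 say nothing about very small degrees. We have not optimized constants. The proof of Theorem 1 uses positivity, and we make no claim about finite fields.

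## 2 Overview of our techniques

Let $T$ be visible in $f$, let $V$ be its span, and put $g=f-T$. Visibility provides a large space $J$ of order-$k$ operators that kill $g$ and act nontrivially on $T$. We do not know $J$. The derivatives of $T$ and $g$ may overlap heavily, so there is no direct sum to decompose.

**Cutting away the overlap.** We consider the low-degree derivatives of $f$ and keep those that are constant along many random directions. A special case of Green's hyperplane restriction theorem [Gre89] shows that nothing in the overlap survives this cut. An explicit family of derivatives of $T$ does survive. The surviving derivatives of degree $2k+1$ then split exactly, and Theorem 4 finds a piece that depends only on forms in $V$. One linear system extends this piece to all of $V$.

**From the span to the product.** We show that the $k$-th order Hessian of $f$ drops rank modulo every factor of $T$, whatever $g$ is. This gives a list of candidate factors. Hessians were used to expose linear forms in [Kay11, GKP18], and the rank drop for generic sums of products appears in [BL25]. Once $V$ is known, a dimension test gives the exponent of each candidate in $T$.

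**Why one half.** A linear relation among the degree-$2k$ derivatives of the terms defines a quadratic form. This form vanishes on a subspace whose codimension is at most the deficit in (1), so its rank is at most twice the deficit. Each invisible term contributes almost its whole measure to that rank. The analogous argument for finite point sets is familiar from Cayley–Bacharach theory [EGH96].

## 3 Basic definitions and facts

Let $S=\mathbb Q[x_1,\dots,x_n]$ and $R=\mathbb Q[\partial_1,\dots,\partial_n]$, with graded pieces $S_j$ and $R_j$. We write $\partial_v$ for the derivative along a vector $v$. For a subspace $V\subseteq S_1$:

- $S(V)$ is the ring of polynomials in the forms of $V$.
- $V^\perp\subseteq R_1$ is the space of first-order operators that kill $V$.
- $R(V)=R/(V^\perp)$ is the ring of operators on $S(V)$. A bar denotes the image in $R(V)$.

If $\dim V=m$, then $R_j(V)$ and $S_j(V)$ are dual spaces of dimension $N_j(m):=\binom{m+j-1}{j}$. We put $N_{-1}(m)=0$.

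Let $h$ be a form, or a tuple of forms of equal degree. Let $M(h)$ be the span of all derivatives of its entries, and let $M_j(h)$ be the part of *degree* $j$. Put
$$\mathrm{Ann}_j(h)=\{D\in R_j: Dh=0\},\qquad A_j(h)=R_j/\mathrm{Ann}_j(h),\qquad \mu_j(h)=\dim A_j(h).$$

**Fact 1** (Apolarity). *For $j\le\deg h$ we have $\mathrm{Ann}_j(h)=M_j(h)^\perp$, so $\mu_j(h)=\dim M_j(h)$. Also $\mu_{i+j}(h)\le\mu_i(h)\mu_j(h)$, and $M_1(h)$ is the smallest $V$ such that $S(V)$ contains the entries of $h$.*

**Fact 2** (Counting). *Let $j\ge1$ and $0\le c\le m$.*

*(a) $N_{j-1}(m)\le\frac jm N_j(m)$.*

*(b) $N_j(m)-\binom{m-c}{j}\le(c+j-1)N_{j-1}(m)\le\frac{j(c+j)}{m}N_j(m)$.*

*(c) If $X$ and $Y$ are spaces of forms of degrees $i$ and $j$, then $\dim(XY)\ge\dim X\cdot\dim Y/\binom{i+j}{i}$.*

For (b), at most $cN_{j-1}(m)$ monomials involve one of $c$ given variables, and at most $mN_{j-2}(m)\le(j-1)N_{j-1}(m)$ are divisible by a square. For (c), multiply leading monomials.

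**Lemma 3.1** (Large support). *Let $\dim V=m$ and let $h\in S(V)$ be a nonzero form. Suppose that, for some basis of $V$ and some monomial order, the leading monomial of $h$ involves at least $m-c$ variables. Then $\mu_j(h)\ge\binom{m-c}{j}$, and the annihilator of $h$ in $R_j(V)$ has dimension at most $(c+j-1)N_{j-1}(m)$. The hypothesis holds if $h=DT\ne0$, where $D\in R_c$ and $T$ is a product with span $V$.*

*Proof.* Differentiating by different $j$-subsets of these variables gives different leading monomials. Now use Fact 2(b). For the last statement, choose a basis among the factors of $T$. Every monomial of $T$ then involves all $m$ variables. □

**Lemma 3.2** (Generic sections; cf. [Gre89]). *Let $\dim V=m\ge r\ge1$, and let $Y\subseteq S_k(V)$ have dimension less than $N_k(m-r+1)$. Then $Y\cap S_k(V')=0$ for a generic $r$-dimensional subspace $V'\subseteq V$.*

*Proof.* Work over $\mathbb C$. The conclusion is an open condition on $V'$, so if it fails then $Y$ meets every $S_k(V')$. The spaces of dimension $\dim Y$ with this property form a closed $\mathrm{GL}(V)$-stable subset of a Grassmannian. By Borel's fixed point theorem, one of them, $Y_0$, is fixed by the triangular group.

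Such a space is spanned by monomials and is closed under replacing a variable by an earlier one [Eis95, §15.9]. Now $Y_0$ contains a monomial in the last $r$ variables, and hence all monomials in the first $m-r+1$ variables. This contradicts the dimension bound. □

**Lemma 3.3** (Overlapping symmetries). *Let $\tau(D,u,E)$ be a trilinear form on $R_k\times R_1\times R_l$ that factors through the multiplication $R_k\otimes R_1\to R_{k+1}$, and also through $R_1\otimes R_l\to R_{l+1}$. Then $\tau(D,u,E)=DuE\,h$ for a unique $h\in S_{k+l+1}$.*

*Proof.* As a multilinear form on $k+l+1$ copies of $R_1$, it is symmetric in its first $k+1$ arguments and in its last $l+1$ arguments. These two sets overlap, so it is fully symmetric. □

**Computing with black boxes.** The powers $\partial_v^j$ span $R_j$, and $\partial_v^jh$ can be evaluated by interpolating $h$ on a line. Linear dependencies among black-box polynomials can be found by evaluating at random points [KS18, Fact 2]. Hence random vectors $v$ give bases of $A_j(h)$ and $M_j(h)$ in time polynomial in $n$, $\deg h$, $\mu_j(h)$ and the number of entries of $h$. Black-box polynomials can be factored in randomized polynomial time [KT90].

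## 4 Visible products: Proof of Theorem 1

In this section $T$ is a product of degree $d$ with span $V$ and rank $m$, and "visible" means $k$-visible. Put
$$g=f-T,\qquad J=\mathrm{Ann}_k(g),\qquad N=N_{k-1}(m),\qquad b=\lceil2k\sqrt d\rceil.$$
We have $Df=DT$ for all $D\in J$. In particular, $V^\perp J$ kills $M(f)$. By Fact 1,
$$\dim JT=\mu_k(T)-\dim\big(M_k(T)\cap M_k(g)\big). \tag{4}$$

**Observation 4.1.** *$T$ is visible in $f$ if and only if $\dim JT$ is at least the right side of (2). In that case:*

*(a) $m\ge100k^2\sqrt d$ and $\dim\bar J\ge50k\sqrt d\,N$.*

*(b) If $E\in R_i$ with $i\le2k+1$ and $ET\ne0$, then $JET\ne0$.*

*(c) $M_i(T)\subseteq M_i(f)$ for all $i\le2k+1$.*

*Proof.* We have $\mu_k(f)\le\dim Jf+\dim(R_k/J)=\dim JT+\mu_k(g)$. So visibility implies the bound on $\dim JT$.

Assume that bound. Since $\dim JT\le\mu_k(T)$, we get $m\ge100k^2\sqrt d$. Then $\mu_k(T)\ge\binom mk\ge N_k(m)/2\ge mN/2k$, and (a) follows from $\dim\bar J\ge\dim JT$. By Lemma 3.1, the annihilator of a nonzero $ET$ in $R_k(V)$ has dimension at most $3kN$, which gives (b). If $Ef=0$, then $JET=JEf=0$, so $ET=0$ by (b). This gives (c).

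Finally, (c) implies $\mathrm{Ann}_k(f)=J\cap\mathrm{Ann}_k(T)$. Hence $\mu_k(f)-\mu_k(g)=\dim JT$, and $T$ is visible. □

The argument rests on Claims 4.1, 4.2 and 4.3, which are proved in Section 7.

**Claim 4.1** (Exchange). *If $T\ne T'$ are both visible in $f$, then $T'$ is visible in $f-T$.*

It follows that any sequence of distinct visible products is a descent. Each step lowers $\mu_k$, so at most $\mu_k(f)$ products are visible.

The claim also gives part (b) of the theorem. Let $T_1,\dots,T_r$ be a complete descent and let $T$ be visible in $f$. Since $T$ stays visible until it is subtracted, it occurs in the sequence, say first as $T_i$. For $j<i$, both $T$ and $T_j$ are visible in $f-T_1-\dots-T_{j-1}$, so $T_j$ stays visible when $T$ is subtracted as well. Thus moving $T_i$ to the front gives another complete descent. Now take $T$ to be the first member of any other complete descent, and induct on $\mu_k(f)$.

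The next claim supplies the derivatives of $T$ that survive a cut.

**Claim 4.2** (Explicit derivatives). *Let $m\ge2$ and $T=\ell^eG$, where $e\ge1$ and $\ell\nmid G$. Fix a rational point $\mathbf a$ with $\ell(\mathbf a)=0$ and $G(\mathbf a)\ne0$. For each $j\ge1$ there are spaces $\mathcal H_j\subseteq R_j(V)$ and $Y_j\subseteq S_j(V)$ of equal dimension such that:*

*(a) $Y_j$ is the common kernel in $S_j(V)$ of two operators from $R_1$ and at most $d$ operators from $R_2$.*

*(b) If $y\in Y_j$, then $y$ and $\ell y$ lie in $M(T)$.*

*(c) The operators in $\mathcal H_j$ commute with multiplication by $\ell$, and the bilinear form $(B,B')\mapsto(BB'G)(\mathbf a)$ is definite on $\mathcal H_j$.*

Suppose that $d\ge16$ and that $V'\subseteq V$ has dimension $r\ge2j\sqrt d$. Part (a) and Fact 2(a) give
$$\dim\big(Y_j\cap S_j(V')\big)\ \ge\ N_j(r)-2N_{j-1}(r)-dN_{j-2}(r)\ \ge\ \tfrac12N_j(r). \tag{5}$$

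**The algorithm.** Section 6 proves the first two statements of Theorem 4 for tuples of forms, and we use them in that generality.

> **Algorithm 1** Listing the visible products
>
> **Input:** $k$ and black-box access to $f$. **Output:** The $k$-visible products.
>
> For every $m$ with $100k^2\sqrt d\le m\le\min(n,d)$ and $\binom mk\le\mu_k(f)$, do the following.
>
> 1. Pick random $u_1,\dots,u_{m-8b}\in R_1$, and let $P$ be their common kernel in $M_{2k+1}(f)$. Compute the finest $k$-splitting $\mathbf h_1+\dots+\mathbf h_q$ of a tuple $\mathbf h$ whose entries are a basis of $P$. For each $i$ with $\dim M_1(\mathbf h_i)\ge b$, pick a $b$-dimensional subspace $V_2\subseteq M_1(\mathbf h_i)$ and run Steps 2–4.
> 2. Compute $X=\big(S_1\cdot S_k(V_2)\big)\cap M_{k+1}(f)$ and the smallest $V$ with $X\subseteq S(V)$. Continue only if $\dim V=m$.
> 3. Compute a list $\Lambda$ of candidate factors from the Hessian of $f$.
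> 4. Compute an exponent for each candidate that lies in $V$, and then the possible scalars. Output the resulting products of degree $d$ that satisfy (2).

Every output is checked against (2). So it suffices to fix a visible $T$ and show that it is found. By Observation 4.1, its rank $m$ occurs in the loop, and $8b\le24k\sqrt d<m$.

### 4.1 Step 1: Finding a subspace of $V$

Let $V_1$ be the common kernel of the $u_i$ in $V$. The elements of $S_k(V)$ killed by $J$ form a space of dimension
$$N_k(m)-\dim\bar J\ <\ N_k(m)-(8b-1)N\ \le\ N_k(m-8b+1).$$
By Lemma 3.2, for generic $u_i$,
$$\dim V_1=8b,\quad\text{and $J$ kills no nonzero element of } S_k(V_1). \tag{6}$$
These are rank conditions on matrices with at most $N_k(m)\le2\mu_k(f)$ rows and with entries of degree at most one in the $u_i$. By the Schwartz–Zippel lemma and a union bound, they hold with high probability for all visible products of rank $m$ at once.

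**Claim 4.3** (A large piece). *If (6) holds, then some $\mathbf h_i$ satisfies $M_1(\mathbf h_i)\subseteq V_1$ and $\dim M_1(\mathbf h_i)\ge b$.*

So one of the spaces $V_2$ picked in Step 1 lies in $V_1$. We follow that branch.

### 4.2 Step 2: Recovering $V$

Let $h\in X$ and $u\in V^\perp$. Since $u$ kills $S(V_2)$, we have $uh\in S_k(V_2)$. Since $h\in M(f)$, the space $J$ kills $uh$. So $uh=0$ by (6), and therefore $X\subseteq S(V)$.

Conversely, let $\ell$ be a factor of $T$. By (5), the space $Y_k$ attached to $\ell$ contains a nonzero $y\in S_k(V_2)$. Then $\ell y\in M_{k+1}(T)\subseteq M_{k+1}(f)$, so $\ell y\in X$. Any $S(V')$ that contains $\ell y$ also contains $\ell$. Hence Step 2 computes exactly the span of $T$.

### 4.3 Step 3: Listing candidate factors

Consider the polynomial-valued bilinear form $H(D,E)=DEf$ on $R_k$. It factors through $A_k(f)$, so it is represented by a matrix of size $\mu_k(f)$. Let $\rho$ be its rank over $\mathbb Q(\mathbf x)$. Let $\Lambda$ be the set of linear factors, up to scaling, of one nonzero $\rho\times\rho$ minor.

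For nonzero $\ell\in V$, let $R^\ell$ be the space of $B\in R_k$ such that $\bar B$ commutes with multiplication by $\ell$. In a basis $\ell,z_2,\dots,z_m$ of $V$, this says that $\bar B$ involves only the $\partial_{z_i}$. So $R^\ell$ has codimension $N$ in $R_k$.

**Observation 4.2.** *Every factor $\ell$ of $T$ belongs to $\Lambda$.*

*Proof.* We show that $H$ has rank less than $\rho$ modulo $\ell$. Let $\rho'$ be the rank modulo $\ell$ of its restriction to $R^\ell\times R^\ell$. The rank of $H$ modulo $\ell$ is at most $\rho'+2N$. Write $T=\ell^eG$ as in Claim 4.2. On $R^\ell\times R^\ell$,
$$H(D,E)=DEg+\ell^e\,DEG.$$

Choose $J_0\subseteq J$ that maps isomorphically onto $\bar J\cap\mathcal H_k$. Then $J_0\subseteq R^\ell$. The codimension of $\mathcal H_k$ is at most $2N+dN_{k-2}(m)\le(2+\sqrt d)N$. So $\dim J_0>2N$ by Observation 4.1(a).

Take $\rho'$ rows and $\rho'$ columns from $R^\ell$ whose minor is nonzero modulo $\ell$. Append a basis of $J_0$ to both the rows and the columns. Every new entry is divisible by $\ell^e$, because $J_0$ kills $g$. Divide the new rows by $\ell^e$ and reduce modulo $\ell$.

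The result is block triangular. Its new diagonal block is the matrix $(DEG)$ on $J_0$, which is nonsingular at $\mathbf a$ by Claim 4.2(c). Hence $\rho\ge\rho'+\dim J_0>\rho'+2N$. □

### 4.4 Step 4: Obtaining the exponents and the scalar

Let $\ell\in\Lambda\cap V$, and fix a basis $\ell,z_2,\dots,z_m$ of $V$. Put $U=(R^\ell f)\cap S(V)$ and expand its members in powers of $\ell$. Let $c_i$ be the dimension of the space of order-$k$ operators in the $\partial_{z_j}$ that kill the coefficient of $\ell^i$ in every member of $U$.

**Observation 4.3.** *The exponent $e\ge0$ of $\ell$ in $T$ is the least $i$ with $c_i\le2kN$.*

*Proof.* Write $T=\ell^eG$. Let $K$ be the image of $J\cap R^\ell$ in $R_k(V)$. Then $\dim K\ge\dim\bar J-N>2kN$.

Let $i<e$, and let $Bf\in U$ with $B\in R^\ell$. Since $BT=\ell^eBG$, the forms $Bf$ and $Bg$ have the same coefficient of $\ell^i$. Now $Bg$ lies in $S(V)$ and is killed by $K$, and $K$ acts on each coefficient separately. So $c_i\ge\dim K>2kN$.

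Next, $G_0=G|_{\ell=0}$ is a product with span $\langle z_2,\dots,z_m\rangle$. By Lemma 3.1 it is not killed by all of $K$. Choose $B\in J\cap R^\ell$ with $BG_0\ne0$. Then $Bf=BT\in U$, and its coefficient of $\ell^e$ is $BG_0$. Lemma 3.1 gives $c_e\le2kN$. □

We now know a product $T_0$ with $T=\gamma T_0$ for some scalar $\gamma$. Let $D$ and $E$ range over operators representing bases of $A_k(f)$ and $A_{d-k}(f)$. The determinant of the matrix $\big(DE(f-\lambda T_0)\big)$ is nonzero at $\lambda=0$. It vanishes at $\lambda=\gamma$, because $\mu_k(f-T)<\mu_k(f)$. So we try each of its at most $\mu_k(f)$ rational roots.

**Running time.** On every branch we have
$$\dim P\le n\mu_k(f)^2,\qquad q\le\mu_k(f),\qquad N_k(m)\le2\mu_k(f),\qquad|\Lambda|\le d\mu_k(f).$$
Each tested product has measure at most $N_k(m)$. The space $R^\ell$ is spanned by the operators $u\partial_v^{k-1}$ with $u\in V^\perp$ and the operators $\partial_v^k$ with $\ell(v)=0$, so random sampling gives a basis of $R^\ell f$. Thus every space handled has dimension $\mathrm{poly}(n,\mu_k(f))$, and every black box uses a bounded number of nested interpolations. This proves Theorem 1.

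## 5 Degenerate circuits: Proof of Theorem 2

### 5.1 Few terms are invisible

Put $T_0=g$ and $f=T_0+T_1+\dots+T_s$. Consider the space of relations
$$\Big\{(h_0,\dots,h_s):\ h_i\in M_{2k}(T_i),\ \sum_i h_i=0\Big\},$$
and let $K_i$ be its projection to the $i$-th coordinate. Each $h\in K_i$ defines a symmetric bilinear form $q_h(D,E)=DEh$ on $A_k(T_i)$. Choose a generic relation, so that every $q_{h_i}$ has the largest rank attained on $K_i$.

The form $\bigoplus_i q_{h_i}$ on $\bigoplus_iA_k(T_i)$ vanishes on the image of $R_k$, since $\sum_i DEh_i=0$. That image has dimension $\dim\sum_iM_k(T_i)\ge\mu_k(T_1+\dots+T_s)$, so its codimension is at most $\Delta$. Therefore
$$\sum_i\operatorname{rank}q_{h_i}\le2\Delta.$$
To prove (a), it remains to show that $\operatorname{rank}q_{h_i}\ge(1-\epsilon)\mu_k(T_i)$ whenever $i\ge1$ and $T_i$ is not $2k$-visible.

Let such a $T_i$ have span $V$ and rank $m$. The space $K_i$ contains $M_{2k}(T_i)\cap M_{2k}(f-T_i)$. By (4) and Observation 4.1 at order $2k$, its codimension in $M_{2k}(T_i)$ is less than $0.4\,\epsilon^2N_{2k}(m)$. By Lemma 3.1, the codimension of $M_{2k}(T_i)$ in $S_{2k}(V)$ is at most $\frac{4k^2}{m}N_{2k}(m)$. So $K_i$ has codimension at most $\frac12\epsilon^2N_{2k}(m)\le\epsilon^2\binom m{2k}$ in $S_{2k}(V)$.

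Let $Z\subseteq R_k(V)$ be the kernel of $q_{h_i}$. For every $h\in K_i$, the form $q_h$ vanishes on $Z\times Z$. Otherwise, bordering a maximal nonzero minor of $q_{h_i}$ would show that $q_{h_i}+\lambda q_h$ has larger rank for generic $\lambda$. (This is Flanders's argument [Fla62].) Thus $Z\cdot Z$ is orthogonal to $K_i$, and Fact 2(c) gives
$$(\dim Z)^2\le\epsilon^2\binom{2k}{k}\binom m{2k}\le\epsilon^2\binom mk^2\le\epsilon^2\mu_k(T_i)^2.$$
Hence $\operatorname{rank}q_{h_i}=N_k(m)-\dim Z\ge(1-\epsilon)\mu_k(T_i)$, as required.

### 5.2 Reconstruction

Apply (a) with $g=0$ to a nonempty subcircuit. By (3), its invisible terms carry at most a $\frac{1-2\epsilon}{1-\epsilon}<1$ fraction of the total measure of its terms. So every nonempty subcircuit has a term that is $2k$-visible in its sum.

Consequently, some ordering of $T_1,\dots,T_s$ is a $2k$-descent from $f$ to $0$, and this descent is complete. By Theorem 1(b), every complete $2k$-descent consists of these terms. The algorithm therefore subtracts $2k$-visible products until none remains.

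Each intermediate polynomial $f'$ is the sum of a subcircuit. By (3) with $I=[s]$, we have $\mu_k(f')\le2\mu_k(f)$, and so $\mu_{2k}(f')\le4\mu_k(f)^2$. There are $s\le2\mu_k(f)$ rounds. This proves (b).

## 6 Exact additivity: Proof of Theorem 4

### 6.1 The finest splitting

We allow $f$ to be a tuple of $r$ forms, and the running time is then also polynomial in $r$. Put $l=d-k-1\ge k$.

**Observation 6.1.** *A sum $f=\sum_i f_i$ of nonzero tuples is a $k$-splitting if and only if the spaces $M_k(f_i)$ are independent. In that case $M_j(f)=\bigoplus_i M_j(f_i)$ and $A_j(f)=\bigoplus_i A_j(f_i)$ for $j\in\{k,l\}$.*

*Proof.* Additivity forces independence, because $M_k(f)\subseteq\sum_i M_k(f_i)$. Conversely, independence in degree $k$ implies independence in every degree $t$ with $k\le t\le d$, by differentiating a relation. Dually, $R_t\to\bigoplus_i A_t(f_i)$ is onto. Taking $t=d-j$ gives $M_j(f)=\bigoplus_i M_j(f_i)$, and the rest follows from Fact 1. □

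Let $\mathcal Z$ be the set of linear maps $\varphi$ on $A_k(f)$ for which some linear map $\psi$ on $A_l(f)$ satisfies
$$(\varphi D)\,u\,E\,f=D\,u\,(\psi E)\,f\qquad\text{for all }D\in A_k(f),\ u\in R_1,\ E\in A_l(f).$$
This is an algebra with identity. The left side factors through $uE$, and the right side through $Du$. So Lemma 3.3 gives a tuple $f_\varphi$, depending linearly on $\varphi$, with
$$Df_\varphi=(\varphi D)f\qquad\text{for all }D\in R_k. \tag{7}$$

It follows that $(\varphi D)D'f=DD'f_\varphi=D(\varphi D')f$ for all $D,D'\in R_k$. Thus every element of $\mathcal Z$ is self-adjoint for the symmetric pairing $(D,D')\mapsto DD'f$ on $A_k(f)$. This pairing is non-degenerate, since $2k\le d$. Taking adjoints reverses products, so $\mathcal Z$ is commutative.

By Observation 6.1, a splitting gives projections $\varphi_i\in\mathcal Z$ with $f_{\varphi_i}=f_i$. Conversely, let $\varphi_i\in\mathcal Z$ be nonzero orthogonal idempotents with sum $1$. Then $f=\sum_i f_{\varphi_i}$ is a splitting, because $\mu_k(f_\varphi)=\operatorname{rank}\varphi$ by (7). A finite-dimensional commutative algebra has a unique complete set of primitive idempotents, and every idempotent is a sum of some of them. This gives the unique finest splitting.

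To compute it, note that $\mu_l(f)\le rn\mu_k(f)$. So $\mathcal Z$ is found by solving a linear system of polynomial size. With high probability, a random element of $\mathcal Z$ generates $\mathcal Z$ modulo its radical. Its primary projections, obtained by factoring its characteristic polynomial, are then the primitive idempotents. Finally, $f_\varphi(v)=\frac1{d!}\,\partial_v^{d-k}(\varphi\,\partial_v^k)f$.

### 6.2 Products do not split

Let $T$ have rank at least $k+2$, and let $h$ be a summand in a $k$-splitting of $T$. By (7), $R_kh\subseteq R_kT$. We show that $h$ is a scalar multiple of $T$, so the splitting is trivial.

A *flat* is an intersection of hyperplanes defined by factors of $T$. For a flat $F$, let $e(F)$ count the factors that vanish on $F$, with multiplicity. We prove that $h$ vanishes to order at least $e(F)$ along $F$, by downward induction on the codimension $c\in[k+1]$.

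If $c=k+1$, the derivatives of $h$ of orders $k,\dots,e(F)-1$ vanish on $F$, because those of $T$ do. The derivatives of lower order vanish there by Euler's identity.

Let $c\le k$ and $e=e(F)$. The other $d-e$ factors cut out at least two distinct hyperplanes $F_j$ in $F$. Write $e(F_j)=e+e_j$, so that $\sum_j e_j=d-e$. A derivative of $h$ of order $i<e$, restricted to $F$, vanishes on the $F_j$ with total multiplicity at least
$$\sum_j(e+e_j-i)\ \ge\ d-e+2(e-i)\ >\ d-i.$$
This exceeds its degree, so it is zero. The case $c=1$ gives $T\mid h$, which completes the proof of Theorem 4.

## 7 Proofs of the three claims from Section 4

### 7.1 Proof of Claim 4.1

Let $V'$, $m'$ and $J'=\mathrm{Ann}_k(f-T')$ be the data attached to $T'$. If $J'T=0$, then $J'$ kills $f-T-T'$, and the claim follows from Observation 4.1. We assume $J'T\ne0$ and derive a contradiction.

For $D\in J$ and $D'\in J'$ we have
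$$DD'T=DD'f=DD'T'. \tag{8}$$
By Observation 4.1(b), some such form is nonzero. It lies in $S(V\cap V')$, so Lemma 3.1 with $j=1$ gives $\dim(V\cap V')\ge\max(m,m')-2k$. Put $W=V+V'$ and $w=\dim W$. Then $m,m'\ge w-2k$ and $w\le2d$.

We next find a basis and an order in which the leading monomial of $T-T'$ involves at least $m-1$ variables. This is clear if $T'$ is proportional to $T$. Otherwise some linear form $\ell$ divides $T'$ to a higher power than it divides $T$. Write $T=\ell^eG$ with $\ell\nmid G$. Take a basis of $W$ that contains $\ell$ and $m-1$ factors of $G$, and use the graded reverse lexicographic order with $\ell$ last. The leading monomial of $T-T'$ is then a monomial of $\ell^e\cdot G|_{\ell=0}$, so it involves these $m-1$ variables.

By Lemma 3.1 with $c=2k+1$, the annihilator of $T-T'$ in $R_{2k}(W)$ has dimension at most
$$4kN_{2k-1}(w)\le\frac{8k^2}{w}N_{2k}(w). \tag{9}$$

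By (8), this annihilator contains the image of $JJ'$. By visibility, the images of $J$ and $J'$ in $R_k(W)$ each have dimension at least
$$\frac{100k^2\sqrt d}{w}\binom{w-2k}{k}\ge\frac{50k^2\sqrt d}{w}N_k(w).$$
Also $N_k(w)^2/\binom{2k}{k}\ge\binom w{2k}\ge\frac12N_{2k}(w)$. So by Fact 2(c), the image of $JJ'$ has dimension at least
$$\frac{1250k^4d}{w^2}N_{2k}(w)\ge\frac{625k^4}{w}N_{2k}(w).$$
This contradicts (9). □

### 7.2 Proof of Claim 4.2

Scaling $T$ changes nothing, so assume $G=\ell_1\cdots\ell_{d-e}$ with every $\ell_i(\mathbf a)=1$. Put $p=\sum_i\ell_i$. An operator $B\in R_j(V)$ defines a symmetric multilinear form on $V$ by
$$\tilde B(\lambda_1,\dots,\lambda_j)=B(\lambda_1\cdots\lambda_j)/j!.$$
Write $B[\lambda]=\tilde B(\lambda,\dots,\lambda)$. Let $\mathcal H_j$ consist of the $B$ for which, identically in the remaining arguments,
$$\tilde B(\ell,\dots)=0,\qquad\tilde B(p,\dots)=0,\qquad\tilde B(\ell_i,\ell_i,\dots)=0\ \text{ for all }i.$$
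The last condition is vacuous if $j=1$. The first says that $B$ commutes with multiplication by $\ell$.

Define $Q\mathbf x=\ell(\mathbf x)\,\ell+\sum_i\ell_i(\mathbf x)\,\ell_i\in V$. This is the map associated with the quadratic form $\ell^2+\sum_i\ell_i^2$, which is positive definite on the dual of $V$. So $Q$ identifies that dual with $V$. Hence $B\mapsto B^\sharp$, where $B^\sharp(\mathbf x)=B[Q\mathbf x]$, is an isomorphism from $R_j(V)$ to $S_j(V)$.

Let $Y_j$ be the image of $\mathcal H_j$. It is the common kernel of $\partial_{Q^{-1}\ell}$, $\partial_{Q^{-1}p}$ and the operators $\partial^2_{Q^{-1}\ell_i}$. This proves (a).

Let $B\in\mathcal H_j$. By Leibniz's rule, and because $\tilde B$ vanishes when some $\ell_i$ is repeated,
$$(BG)(\mathbf x)=G(\mathbf x)\sum_{i_1<\dots<i_j}\frac{j!\,\tilde B(\ell_{i_1},\dots,\ell_{i_j})}{\ell_{i_1}(\mathbf x)\cdots\ell_{i_j}(\mathbf x)}=G(\mathbf x)\cdot B\Big[\sum_i\frac{\ell_i}{\ell_i(\mathbf x)}\Big].$$
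At the point $\mathbf a+\mathbf x$, the argument of $B[\cdot]$ is $p-\sum_i\ell_i(\mathbf x)\ell_i$ plus terms of higher order in $\mathbf x$. Adding multiples of $p$ or $\ell$ to the argument does not change $B[\cdot]$. Therefore
$$(BG)(\mathbf a+\mathbf x)=(-1)^jB^\sharp(\mathbf x)+\text{terms of degree greater than }j. \tag{10}$$

Since $BT=\ell^eBG$, the form $(-1)^j\ell^eB^\sharp$ is a homogeneous component of $(BT)(\mathbf a+\mathbf x)$. By Taylor's formula, each such component is a derivative of $BT$. So $\ell^eB^\sharp\in M(T)$. For $v=Q^{-1}\ell$ we have $\partial_vB^\sharp=0$ and $\partial_v\ell>0$. Applying $\partial_v^{e}$ and $\partial_v^{e-1}$ proves (b).

Finally, (10) gives $(B'BG)(\mathbf a)=(-1)^jB'B^\sharp$. In real coordinates in which $Q$ is the identity, $B^\sharp$ is obtained from $B$ by replacing each $\partial_i$ with $x_i$. So $BB^\sharp>0$ for $B\ne0$, which proves (c). □

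### 7.3 Proof of Claim 4.3

Let $\mathcal I\subseteq R$ be the ideal generated by $V^\perp$ and the $u_i$, that is, by $V_1^\perp$. Then $\mathcal I J$ kills $P$. By (6) and duality, $R_k=J+\mathcal I_k$. Choose a linear map $\pi:R_k\to J$ with $D-\pi(D)\in\mathcal I$ for all $D$.

**The tuple $\mathbf h$ splits.** For $h\in P$, define a trilinear form on $R_k\times R_1\times R_k$ by
$$\tau(D,u,E)=\pi(D)\,u\,\pi(E)\,h.$$
If $\sum_i D_iv_i=0$ with $v_i\in R_1$, then $\sum_i\pi(D_i)v_i\in\mathcal I$, and so $\sum_i\tau(D_i,v_i,E)=0$. The same holds on the other side. By Lemma 3.3, $\tau$ comes from a form $h'$ of degree $2k+1$, which depends linearly on $h$. It has three properties.

- We have $h'\in S(V_1)$, because $\tau$ vanishes for $u\in V_1^\perp$.
- The space $J$ kills $h-h'$. Indeed, for $D\in J$ and $E\in R_k$,
$$\pi(D)\pi(E)-DE=(\pi(D)-D)\,\pi(E)+D\,(\pi(E)-E)\in\mathcal IJ.$$
- If $h\in S(V_1)$, then $h'=h$. This follows from (6), applied to the degree-$k$ derivatives of $h-h'$.

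Apply the map $h\mapsto h'$ to the entries of $\mathbf h$ to get a tuple $\mathbf h'$. By (6), the spaces $M_k(\mathbf h')$ and $M_k(\mathbf h-\mathbf h')$ are independent. So by Section 6.1, $\mathbf h'=\sum_{i\in I}\mathbf h_i$ for some $I\subseteq[q]$, and
$$\bigoplus_{i\in I}M_k(\mathbf h_i)=M_k(\mathbf h')\subseteq S_k(V_1).$$
In particular, $M_1(\mathbf h_i)\subseteq V_1$ for all $i\in I$.

**One summand is large.** By the third property, the span of the entries of $\mathbf h'$ contains $P\cap S(V_1)$. By Claim 4.2(b), for any factor of $T$, and Observation 4.1(c), it therefore contains $Y_{2k+1}\cap S(V_1)$. Since $8b\ge2(2k+1)\sqrt d$, its dimension is at least $\frac12N_{2k+1}(8b)$ by (5).

Suppose that $\dim M_1(\mathbf h_i)<b$ for all $i\in I$. A linear combination $h$ of the entries of $\mathbf h_i$ is determined by the map $D\mapsto Dh$ from $A_k(\mathbf h_i)$ to $S_{k+1}(M_1(\mathbf h_i))$. So these entries span at most $\mu_k(\mathbf h_i)N_{k+1}(b)$ dimensions. Summing over $I$, the entries of $\mathbf h'$ span at most
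$$N_k(8b)\,N_{k+1}(b)\ \le\ 4^{-k-1}N_k(8b)\,N_{k+1}(8b)\ \le\ \tfrac14N_{2k+1}(8b)$$
dimensions. Here the first inequality uses $k\le b$, and the second uses Fact 2(c) with $\binom{2k+1}{k}\le4^k$. This is a contradiction. □

## A Semi-random circuits: Proof of Theorem 3

Put $t=\lceil2\log_ns\rceil$ and $k=\lceil8t/\alpha\rceil$. For $C$ large enough, $\sqrt d\ge200k^2/\alpha$. Since $n\ge(3d)^2$, we also have
$$d^t\le s\sqrt n,\qquad\Big(\frac{n-d+1}{d}\Big)^t\ge n^{t/2}\ge s.$$
We show that, with the stated probability, each term is $k$-visible in the sum of every subcircuit that contains it.

**The random factors avoid the other terms.** Fix $i$ and condition on the other terms. Let $V_0$ be the span of $G_i$, and let $z_1,\dots,z_r$ be the random factors of $T_i$. Let $Y$ be the image of $\sum_{j\ne i}M_t(T_j)$ in the polynomial ring $S/(V_0)$, which has at least $n-d+r$ variables. Then
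$$\dim Y<s\,d^t/t!\le N_t(n-d+1).$$

By Lemma 3.2, for generic $z_1,\dots,z_r$, the degree-$t$ monomials in the $z_j$ are independent modulo $Y$ in $S/(V_0)$. This is witnessed by a minor of degree at most $td^t\le ns$ in their coefficients. By the Schwartz–Zippel lemma and a union bound, it holds for all $i$ with probability at least $1-ns^2/|\Sigma|$. Assume that it does.

**Each term is visible.** The $z_j$, together with a basis of $V_0$, form a basis of the span of $T_i$. Its size $m$ satisfies $r\le m\le d$. Let $h\in M_k(T_i)\cap\sum_{j\ne i}M_k(T_j)$. Every monomial of $h$ has degree less than $t$ in the $z_j$. Otherwise a suitable degree-$t$ derivative of $h$ would give a nonzero polynomial in the $z_j$ that lies in $Y$.

We count such monomials. By Fact 2(b), at most $\frac13\binom mk$ monomials of degree $k$ are not squarefree. In a uniformly random squarefree monomial, the number of $z_j$ is hypergeometric. Its mean is at least $\alpha k\ge8t$, and its variance is at most its mean. By Chebyshev's inequality, it is less than $t$ with probability at most $\frac16$.

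So the intersection has dimension at most $\frac12\binom mk\le\frac12\mu_k(T_i)$. Since $100k^2\sqrt d/m\le\frac12$, Equation (4) and Observation 4.1 show that $T_i$ is visible in the sum of every subcircuit that contains it.

The terms therefore form a complete $k$-descent, and Theorem 1 recovers them. Every subcircuit has measure at most $sd^k\le(ns)^{O(1/\alpha)}$, which gives the running time. □
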